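# SUBMODULAR MAXIMIZATION UNDER ARBITRARY CONSTRAINTS: THE POLYNOMIAL PRICE OF A VANISHING ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A surrogate that predicts every marginal gain of a monotone submodular objective within a factor $\eta$ is regarded as safe to optimize. With unlimited queries it costs at most a factor $\eta$ under any constraint. With polynomially many queries it costs $O(\eta)$ under cardinality and matroid constraints. We show that this safety depends on the constraint. For every $c$ there is a downward-closed constraint on $n$ elements under which $n$ exact queries give a constant approximation, while $n^c$ queries to a surrogate of error $1+n^{-\Omega_c(1)}$ guarantee only an $n^{-\Omega_c(1)}$ fraction of the optimum. The lower bound covers randomized algorithms and queries of any size. For this constraint the best ratio is $\Theta(1/(1+G(\eta-1)))$ throughout $1\le\eta\le2$, where $G$ is polynomial in $n$. We also prove that, under every constraint, such amplification is confined to errors near 1. A deterministic algorithm with ratio $\alpha$ at one error $\eta_0>1$ yields, with polynomially more queries, a randomized algorithm with ratio $\alpha(1-1/\eta_0)/(4\eta)$ at any error $\eta$. The dependence on $\eta_0$ and the dependence on $\eta$ are each optimal up to a constant.

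## 1 INTRODUCTION

Algorithms for monotone submodular maximization assume that the objective can be evaluated (Nemhauser et al., 1978). Often only a model of it, a surrogate, is available. Accuracy on values is then not enough: a vanishing relative error can force a polynomial loss (Horel & Singer, 2016). Accuracy on marginal gains appears to be the remedy. Greedy tolerates it (Goundan & Schulz, 2007), and Hassidim & Singer (2017) list it as an approximable form of adversarial error. Anonymous (2027) computes its exact price for greedy under a cardinality constraint, and attributes the earlier pessimism to the place where the error was measured.

That explanation does not mention the constraint, and there are reasons to expect it to hold for all constraints. Exhaustive search on the surrogate always loses at most $\eta$. If the surrogate is itself submodular, every algorithm loses at most an extra factor $\eta$. The remaining case is a query-bounded algorithm with a surrogate that is not submodular.

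*If a constraint admits a good approximation from polynomially many exact queries, does it admit one from a surrogate with accurate marginal gains?*

The answer is no. The reason is visible in the identity
$$f(P)=f(P\mid X)+\big[f(X)-f(X\mid P)\big]. \tag{1}$$
To certify that a candidate $P$ is poor, an algorithm may borrow a set $X$, bound $f(P\mid X)$, and give $X$ back. If $X$ is worth $G$ times more than $P$, the bracket is a small difference of two large gains. A relative error $\varepsilon$ in those gains becomes a relative error $G\varepsilon$ in the certificate.

We proceed in three steps. (1) We design a constraint under which certificates of this form dismiss all but a few candidates, for every objective. (2) We show that no other method does better on this constraint. We plant an optimum whose effect on the gains an algorithm can find is small enough for a surrogate to erase. (3) We run the erasing argument in reverse. A deterministic algorithm that tolerates some error must hold a certificate that tolerates any error, and a learning procedure can find that certificate.

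**Technical contributions.** Theorem 1 gives a constraint on which the price of error is $\Theta(1+G(\eta-1))$ with $G$ polynomial in $n$. To our knowledge, it is the first polynomial separation for monotone maximization between an exact oracle and an oracle whose gains are all within $1+o(1)$ of those of a submodular objective. It also separates submodular from general surrogates (Corollary 1). Theorem 2 is the converse for all constraints: once some error is tolerated, the price grows at most linearly.

## 2 MODEL AND PRELIMINARIES

For a set function $h$ write $h(E\mid T)=h(E\cup T)-h(T)$. A *polymatroid* is a monotone submodular function that vanishes on $\emptyset$. A *constraint* is a nonempty downward-closed family $\mathcal F$ of subsets of an $n$-element set $N$. The objective $f$ is a polymatroid, and $\mathrm{OPT}=\max_{S\in\mathcal F}f(S)$.

**Definition 1** (Marginal-gain error). *A set function $\tilde f$ with $\tilde f(\emptyset)=0$ is a surrogate of error $\eta$ for $f$ if $f(e\mid S)/\eta\le\tilde f(e\mid S)\le f(e\mid S)$ for all $e$ and $S$.*

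Up to rescaling $f$, this is the definition of Anonymous (2027). By telescoping, the same inequalities hold for the gain of any set. An algorithm knows $\mathcal F$ and $\eta$, queries $\tilde f$ on arbitrary sets, and outputs a member of $\mathcal F$. Only queries are counted. Its *ratio* is the infimum of $\mathbb E f(\text{output})/\mathrm{OPT}$ over all pairs $(f,\tilde f)$.

Both theorems use one lemma. It says that a surrogate can erase any part of the objective whose gains are dominated on the sets of interest.

**Lemma 1** (Masking). *Let $h,h'$ be polymatroids, $C>0$ and $0<\varepsilon<1$. Let $\mathcal T$ be a family containing $\emptyset$ such that $h'(E\mid T)\le C\,h(E\mid T)$ for all $E,T\in\mathcal T$. Then $f=h+(\varepsilon/C)h'$ has a surrogate of error $1/(1-\varepsilon)$ that equals $h$ on $\mathcal T$. Moreover, $f\le(1+\varepsilon)h$ on $\mathcal T$.*

*Proof.* Put $u(E)=\min_{T\in\mathcal T}[h'(T)+C\,h(E\mid T)]$. Then $0\le u(e\mid E)\le C\,h(e\mid E)$ everywhere. On $\mathcal T$ we have $u=h'$, because $h'(E)\le h'(T)+h'(E\mid T)$. Take $\tilde f=f-(\varepsilon/C)u$. The last claim follows from the hypothesis at $T=\emptyset$. □

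### RELATED WORK

Three lines of work are relevant. The first analyzes multiplicative error in marginal gains for particular constraints (Goundan & Schulz, 2007; Anonymous, 2027). The losses there are $O(\eta)$. The second relaxes submodularity itself, allowing a gain to grow by a bounded factor (Lehmann et al., 2006). Roughgarden et al. (2017) use this condition to restore guarantees that value error destroys. Definition 1 implies that condition and also promises a submodular function close in every gain and every value. Our lower bound holds under this stronger promise. The third seeks black-box reductions. Bhawalkar et al. (2025) convert algorithms that tolerate small additive error into algorithms that tolerate independent random noise, under matroid constraints. Theorem 2 treats adversarial error and all constraints.

Several tools are borrowed. The formula in Lemma 1 is McShane's (1934) extension. Our base graph comes from the multilinearity test of Babai et al. (1991). Conditioning to remove dependence is the idea of correlation rounding (Barak et al., 2011), and borrowing $X$ resembles catalytic computation (Buhrman et al., 2014). Capping a function to preserve submodularity follows Balcan & Harvey (2011). The learning step of Theorem 2 uses the information argument of Russo & Van Roy (2016), with minimax duality as in Bubeck et al. (2015).

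## 3 THEORY

Section 3.1 states the separation, and Section 3.2 builds the constraint. Sections 3.3 and 3.4 give the algorithm and the lower bound. Section 3.5 gives the converse.

### 3.1 A CONSTRAINT CAN AMPLIFY THE ERROR POLYNOMIALLY

**Theorem 1** (Amplification). *There is an absolute constant $\gamma>0$ with the following property. Let $c\ge1$ and $n^{\gamma/c^4}\ge2c$. There are a constraint on $n$ elements and a number $G\ge n^{\gamma/c^4}$ such that, for every $\eta\in[1,2]$:*

*(i) a deterministic algorithm with at most $n$ queries has ratio at least $\dfrac1{108\,(1+G(\eta-1))}$;*

*(ii) if $\eta>1$, every randomized algorithm with at most $n^c$ queries has ratio at most $\dfrac{73}{G(\eta-1)}$.*

At $\eta=1+G^{-1/2}$ the ratio is at most $73/\sqrt G$, although exhaustive search has ratio $1-o(1)$. The exponent $c$ may grow with $n$. Taking $c=\log\log n$ gives one sequence of constraints on which every polynomial-query algorithm loses a factor $n^{\Omega(1/(\log\log n)^4)}$ at error $1+o(1)$.

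**Corollary 1.** *On the same constraint, $n$ queries to a submodular surrogate of any error $\eta$ give ratio $1/(108\eta)$.*

*Proof.* Run the algorithm for error 1 with $\tilde f$ as its objective, and use $f/\eta\le\tilde f\le f$. □

A submodular surrogate that is off by a factor 100 can therefore be polynomially more useful than a general surrogate that is almost exact.

### 3.2 THE CONSTRAINT CONSISTS OF COLORED COPIES OF ONE GRAPH

Fix $\theta=10^{-13}$, a power of two $g\ge16$, and an integer $w\ge1$. No constant is optimized. Define the integers
$$D=g^{1/\theta},\qquad p=D^{32},\qquad k=D^D,\qquad t=D^{5/2},\qquad R=(kp^2)^4,$$
$$\Delta=D^w,\quad d=\Delta^{1-\theta},\quad B=k^w\Delta,\quad G=(g/4)^w,\quad \lambda=k^w/d,\quad m=B^4 .$$

**The graph.** Fix $\Omega\subseteq\mathbb F_p$ of size $D$. Let $H$ be the incidence graph between the points of $\Omega^D$ and its axis-parallel lines. It is $D$-regular, with $k$ vertices on each side.

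A *left letter* is a pair $(a,y)$ of a point and a field element. A *right letter* is a pair $(\Lambda,\varphi)$ of a line and an affine function on it. They are adjacent if $a\in\Lambda$ and $\varphi(a)=y$. The bipartite graph $\Gamma$ has the words of $w$ left letters on one side and the words of $w$ right letters on the other. Two words are adjacent if their letters are adjacent at every position.

A *key* $x=(x_1,\dots,x_w)$ is a tuple of multilinear polynomials in $D$ variables over $\mathbb F_p$. A letter at position $j$ is *correct* if it agrees with $x_j$, and *wrong* otherwise. Let $P_x$ be the set of edges between all-correct words. It has $2k^w$ vertices, degree $\Delta$, and $B$ edges.

For a set $E$ of edges in any multigraph, let $E[W]$ denote its edges with both ends in the vertex set $W$, and put
$$r(E)=\min_W\big(d|W|+|E\setminus E[W]|\big). \tag{2}$$
By König's theorem, this is the largest number of edges of $E$ that can each be assigned to an endpoint, with at most $d$ per vertex. It is therefore the rank function of a transversal matroid. Note that $r(P_x)\le2k^wd\le B/G$. The next lemma makes $P_x$ worth $B$ while keeping the observable gains within a constant factor of those of $r$.

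**Lemma 2** (Planting). *There are polymatroids $b_x$ on the edges of $\Gamma$, and a relation "$E$ reveals $x$", such that:*

*(i) $b_x(P_x)=B$;*

*(ii) the empty set reveals no key, and any set reveals at most a $k^w\Delta^{-t}$ fraction of the keys;*

*(iii) if neither $E$ nor $T$ reveals $x$, then $b_x(E\mid T)\le5\,r(E\mid T)$.*

**The colors.** A *color* consists of $2w$ injections into $[R]$: at each position, one of the left letters and one of the right letters. It sends left words to *rows* in $[R]^w$, right words to *columns* in a second copy of $[R]^w$, and edges to *cells* in $[R]^{2w}$.

**Lemma 3** (Colors). *There is a set $\mathcal L$ of $R^{3w}$ colors such that (i) each edge is sent to each cell by at most $2R^w$ colors, and (ii) the images of any two colors share at most $14^w$ rows and at most $14^w$ columns.*

**The ground set.** Let $N$ consist of the triples $(i,\ell,e)$, where $i\in[m]$ is a *gadget*, $\ell\in\mathcal L$, and $e$ is an edge of $\Gamma$. The cell of this element is the image of $e$ under $\ell$. Write $E_{i\ell}=\{e:(i,\ell,e)\in E\}$. We use four kinds of sets.

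- The *class* $C_\ell$ contains all elements of color $\ell$, in all gadgets. We write $C_J=\bigcup_{\ell\in J}C_\ell$.
- A *box* contains all elements of one gadget whose cells lie in a product of $2w$ sets of size at most $D$.
- A *cluster* is a union of at most $\lambda$ boxes of one gadget.
- A *transversal* chooses a color $\ell_i$ and a key $x^i$ for every gadget. It is the union of the $m$ *pieces* $\{i\}\times\{\ell_i\}\times P_{x^i}$.

A set $E$ *reveals* a transversal if $E_{i\ell_i}$ reveals $x^i$ for some $i$. For weights $\omega$ on $N$, let $\bar\omega$ be the expected weight of a transversal with independent uniform colors and keys.

**Lemma 4** (Sampling). *Put $Z=\Delta^{t/2}$ and $L=B|N|$. There is a list $\mathcal O$ of $Z$ transversals, each with $m$ distinct colors, such that (i) every set reveals fewer than $L$ of them, and (ii) for every $\omega:N\to\{0,\dots,4B\}$, fewer than $L$ of them have weight above $\bar\omega+mB$.*

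**The constraint.** A set is feasible if it is contained in a union of $G$ classes, or in a union of $m/G$ clusters, or in a member of $\mathcal O$.

Lemmas 2–4 are proved in Appendix A.

### 3.3 ACCURATE GAINS EXPOSE THE OPTIMUM

**Proposition 1.** *For $\eta\in[1,2]$, a deterministic algorithm with at most $\Delta^{11D^2}$ queries has ratio at least $1/(108(1+G(\eta-1)))$ on this constraint.*

*Proof sketch.* Greedy handles the unions of classes and of clusters. It also produces in each gadget a cluster $X_i$ after which every box has small gain. A symmetry argument turns this into weights that bound the gain of every piece after $X_i$. Conditioning on a few classes makes the bracket in (1) small on average over the colors. The algorithm measures that bracket, and this is where the error is multiplied by $G$. By Lemma 4(ii), few transversals escape the resulting bound, and the algorithm queries them all. Appendix B gives the proof. □

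### 3.4 A SMALL ERROR HIDES THE OPTIMUM

**Proposition 2.** *There are polymatroids $\bar f$ and $f_O$, for $O\in\mathcal O$, such that (i) $\bar f\le4mB/G$ on feasible sets, (ii) $f_O(O)=mB$, and (iii) $f_O(E\mid T)\le6\bar f(E\mid T)$ whenever neither $E$ nor $T$ reveals $O$.*

The construction is in Appendix C.

*Proof of Theorem 1.* Take the least admissible $g$ with $\sqrt D\ge176c$, so that $D=O(c^2)$. Take the largest $w$ with $\Delta^{11D^2}\le n$. For small enough $\gamma$, the hypothesis on $n$ gives $w\ge1$, and then $n<\Delta^{22D^2}$. Hence
$$Z\ge n^{\sqrt D/44}\ge n^{c+3},\qquad G\ge\Delta^{\theta/2}\ge n^{\theta/(44D^2)}\ge n^{\gamma/c^4}.$$
Also $G,|N|,L\le\Delta^{25D}\le n$. Pad $N$ to size $n$ with elements that lie in no feasible set and that our functions ignore. Part (i) is now Proposition 1.

For (ii), put $\varepsilon=1-1/\eta\in[(\eta-1)/2,\,1/2]$. For each $O\in\mathcal O$, apply Lemma 1 to the sets that do not reveal $O$. The objective $\bar f+(\varepsilon/6)f_O$ then has a surrogate of error $\eta$ that equals $\bar f$ on those sets. Its optimum is at least $\varepsilon mB/6$.

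Fix the algorithm's random choices and run it on $\bar f$. Its queries and its output together reveal at most a fraction $(n^c+1)L/Z\le1/G$ of $\mathcal O$. For every other $O$, the run on the corresponding surrogate is identical, and the output has value at most $(1+\varepsilon)4mB/G\le6mB/G$. The average ratio over $\mathcal O$ is thus at most
$$\frac{36}{\varepsilon G}+\frac1G\le\frac{73}{G(\eta-1)}.$$
Averaging over the random choices gives one $O$ that satisfies this bound in expectation. □

### 3.5 AFTER THE FIRST ERROR THE PRICE IS LINEAR

One might expect other constraints to have a similar collapse at $\eta=2$ or $\eta=10$. No deterministic guarantee collapses in this way, provided the new algorithm may randomize.

**Theorem 2** (One error level gives all). *Let $\mathcal F$ be any constraint. Suppose a deterministic algorithm with $Q$ queries has ratio $\alpha>0$ at error $\eta_0>1$, and put $\varepsilon=1-1/\eta_0$. For every $\eta\ge1$, a randomized algorithm with $\mathrm{poly}(n,Q,\eta,1/\alpha,1/\varepsilon)$ queries has ratio at least*
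$$\frac{\alpha\varepsilon}{4\eta}$$
*at error $\eta$. It needs only an oracle that assigns to each pair $(e,S)$ a number in $[f(e\mid S)/\eta,\,f(e\mid S)]$. These numbers need not be the gains of any set function.*

*Proof sketch.* By minimax duality we may assume a prior on instances. Simulate the given algorithm on the posterior mean of $f$, and ask the real oracle for the gains between all pairs of simulated queries. If the answers say little about the optimal set, Lemma 1 shows that the simulated output is good. The optimal set has at most $n$ bits of entropy, so this happens within polynomially many rounds. Appendix D gives the proof. □

The factor $1/\eta$ is necessary already for a cardinality constraint $K$, where no randomized algorithm beats $1/\eta+K/n$ (Anonymous, 2027, Proposition 6). The factor $\varepsilon$ is necessary by Theorem 1: the ratio there is constant at $\eta_0=1+1/G$ and $O(1/G)$ at $\eta=2$.

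Anonymous (2027) improves the greedy bound using path independence, the fact that all predicted gains come from one function. Theorem 2 limits what that fact can buy. Under any constraint and at any fixed error above 1, it gives deterministic polynomial-query algorithms at most a constant factor over randomized ones that lack it.

## 4 CONCLUSION

Accurate marginal gains do not by themselves make a surrogate safe. A constraint can turn a vanishing error into a polynomial loss, and a submodular surrogate avoids that loss entirely. There is also a simple sufficient test for safety: a deterministic guarantee at one fixed error above 1 extends to all errors at linear cost.

**Limitations and open questions.** The constraint is built for the separation and is partly random, and $\gamma$ is very small. Both algorithms are efficient in queries only. It remains open whether the exponent of $G$ can be independent of $c$, whether a constraint of independent interest amplifies error, and whether Theorem 2 holds when the given algorithm is randomized.

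## A PROOFS FOR SECTION 3.2: THE CONSTRAINT

### A.1 Proof of Lemma 2

A left letter has $Dp$ neighbors, and a right letter has $D$. The correct letters at a position induce a copy of $H$. A correct right letter has only correct neighbors. A wrong right letter has at most one correct neighbor, because distinct affine functions agree at no more than one point. For a word $a$ of $w$ points, let $u_a$ be the all-correct left word over $a$. We often use $\Delta^\theta=g^w\ge16^w$.

We need one property of $r$:

(∗) *If $e\notin E$ and $r(e\mid E)=0$, some vertex set $W$ contains both ends of $e$, and every vertex of $W$ has degree at least $d$ in $E[W]$.*

Indeed, let $W$ attain (2) for $E\cup\{e\}$. It contains both ends of $e$, since otherwise $r(E)<r(E\cup\{e\})$. So $W$ also attains (2) for $E$, and deleting a vertex of degree below $d$ would lower its cost.

**Step 1: escapes.** Put $\beta_s=10^{3s}\theta$ for $s=1,2,3$. Consider a walk $u_1\rho_1\cdots u_s\rho_s$ in $\Gamma$ that starts at an all-correct left word. It is an *$s$-escape* if $\rho_s$ has at least $\beta_sw$ wrong letters and each earlier $\rho_{s'}$ has fewer than $\beta_{s'}w$.

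We count the $s$-escapes that end at a given right word $\rho$. First choose the set of positions at which some earlier right word is wrong. There are at most $2^w$ choices, each of size at most $\sum_{s'<s}\beta_{s'}w$. Then walk backward from $\rho$.

Outside the chosen set, all earlier letters are correct. Such a position allows at most $D^{2s-1}$ walks, and at most $D^{2s-2}$ if $\rho$ is wrong there. A position inside the set allows at most $D^{2s-1}p^2\le D^{2s-2+96}$ walks. The count is therefore at most
$$2^w\Delta^{\,2s-1-\beta_s+96\sum_{s'<s}\beta_{s'}}\le\Delta^{2s-1-7\theta}. \tag{3}$$

**Step 2: the function.** A right word $\rho$ is *near* $a$ if, at every position $j$, a walk of length five in $H$ joins $a_j$ to the line of $\rho$ at $j$. Each $\rho$ is near at most $\Delta^5$ words $a$. Define
$$K(a,\rho)=\frac{\mathbf 1[\rho\text{ near }a]}{\Delta^5}+\sum_{s=1}^3\frac{\#\{s\text{-escapes from }u_a\text{ to }\rho\}}{\Delta^{2s-1-7\theta}},$$
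$$\mu_a(E)=\sum_\rho K(a,\rho)\min\{\deg_E\rho,\ d\},\qquad b_x(E)=\sum_a\min\{\Delta,\ \mu_a(E)+\deg_Eu_a\}.$$
Sums and truncations of polymatroids are polymatroids, so $b_x$ is one. Every $u_a$ has degree $\Delta$ in $P_x$, which gives (i). By (3), $\sum_aK(a,\rho)\le4$, so every single-edge gain of $b_x$ is at most 5.

**Step 3: revealing.** Fix a point of $\Omega^D$. Suppose a line has direction $i$, and its fixed coordinates differ from those of the point in exactly two places $i',i''$. Then its *type* relative to the point is $\{i,i',i''\}$. Other lines have no type.

The slopes of a uniform multilinear polynomial along lines of distinct types are independent and uniform. To see this, expand the polynomial in monomials centered at the point. The slope along a line of type $I$ is a nonzero multiple of the coefficient indexed by $I$, plus a combination of coefficients of lower degree.

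The *score* at $a$ of a set of right words is the sum, over positions $j$, of the number of distinct types relative to $a_j$ among their correct letters at $j$. The score is subadditive.

A right word is *heavy* in $E$ if its degree is at least $d/2$. The set $E$ *crowds* $a$ if at least $\Delta^6$ heavy words are near $a$. In that case $\mu_a(E)\ge\Delta d/2\ge\Delta$. We say that $E$ *reveals* $x$ if, for some $a$ that $E$ does not crowd, a set of at most $t$ heavy words near $a$ has score at least $tw/4$ at $a$.

The empty set reveals nothing. Heaviness, nearness, crowding and types do not depend on $x$. For fixed $E$ there are at most $k^w$ choices of $a$ and $\Delta^{6t}$ choices of the set of words. There are then at most $2^{tw}$ ways to select $tw/4$ of their letters with distinct types at each position. All selected letters are correct with probability at most $p^{-tw/4}=\Delta^{-8t}$. A union bound gives (ii).

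**Step 4: reduction of (iii).** Suppose neither $E$ nor $T$ reveals $x$. For each $a$ crowded by $E$ or by $T$, delete the term $\deg u_a$ from the definition of $b_x$, and call the result $b^*$. This leaves the value at $E\cup T$ unchanged and does not raise the value at $T$. So it suffices to prove $b^*(E\mid T)\le5r(E\mid T)$.

Add the edges of $E\setminus T$ to $T$ one at a time. Let $E'$ be the current set and $e$ the next edge. If $r(e\mid E')=1$, the gain of $b^*$ is at most 5. Otherwise take $W$ from (∗). The right end of $e$ already has degree at least $d$, so no $\mu_a$ changes. Thus $b^*$ can change only if the left end of $e$ is some $u_a\in W$ with $a$ crowded by neither set. We show that $\mu_a(E')\ge\Delta$ in this case, so the gain is zero.

Choose exactly $d$ neighbors in $E'[W]$ for every vertex of $W$. This gives $d^5$ walks of length five from $u_a$. Suppose that, for some $s$, at least a quarter of them begin with an $s$-escape. Then there are at least $d^{2s-1}/4$ such escapes, each ending at a word of degree at least $d$. Hence
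$$\mu_a(E')\ge\frac{d^{2s}}{4\Delta^{2s-1-7\theta}}\ge\frac{\Delta^{1+\theta}}4\ge\Delta .$$

**Step 5: the remaining case reveals the key.** Otherwise, more than $d^5/4$ of the walks begin with no escape. We select $t$ of their endpoints, one at a time, so that each raises the score at $a$ by at least $w/2$.

Given the endpoints selected so far, classify the positions of a walk as follows.

- A position is *stray* if the walk has a wrong letter there. It allows at most $D^5p^3=D^{101}$ walks of letters.
- It is *fresh* if all letters are correct and the last has a type not yet counted at this position. It allows at most $D^5$ walks.
- It is *stale* otherwise. A correct walk is given by three directions and two moves. If the directions are distinct and both moves change the point, its type is the set of the three directions. So a stale position allows at most $5D^4+6tD^2\le D^{4.6}$ walks.

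A walk with no escape has fewer than $(\beta_1+\beta_2+\beta_3)w<0.0002w$ stray positions. If it also has fewer than $w/2$ fresh positions, it has at least $0.49w$ stale ones. The number of such walks is at most
$$3^w\Delta^{\,5+96(0.0002)-0.4(0.49)}\le\Delta^{4.9}<d^5/4 .$$
So some walk has at least $w/2$ fresh positions, and we select its endpoint.

The $t$ endpoints are near $a$ and have score at least $tw/2$. Each has degree at least $d$ in $E\cup T$, so each is heavy in $E$ or in $T$. By subadditivity, $E$ or $T$ reveals $x$, a contradiction. □

### A.2 Proof of Lemma 3

Choose all injections independently and uniformly. For a fixed edge and cell, the number of colors sending one to the other is binomial with mean $R^w$. It exceeds $2R^w$ with probability at most $\exp(-R^w/3)$. There are at most $R^{3w}$ such pairs, so (i) fails with probability below $1/2$.

Fix two colors and one side. Let $Y_j$ be the overlap of their images at position $j$. Each image has size at most $R^{1/4}$. Summing over subsets of the first image gives
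$$\mathbb E\,R^{Y_j/2}\le\big(1+R^{1/2}R^{-3/4}\big)^{R^{1/4}}\le3 .$$
Hence $\sum_jY_j\ge14w$ has probability at most $3^wR^{-7w}$. There are at most $R^{6w}$ choices of two colors and a side, so with probability above $1/2$ this never happens. The number of shared rows, or columns, is then $\prod_jY_j\le14^w$ by the AM–GM inequality. □

### A.3 Proof of Lemma 4

Draw a transversal with independent uniform colors and keys. A fixed set reveals it with probability at most $mk^w\Delta^{-t}\le1/(8Z)$. For fixed $\omega$, its weight is a sum of $m$ independent terms in $[0,4B^2]$. By Hoeffding's inequality, the weight exceeds $\bar\omega+mB$ with probability at most $\exp(-B^2/8)\le1/(8Z)$.

Its colors are distinct with probability at least $1-m^2/R^{3w}\ge1/2$. Condition on this, so that each event above has probability at most $1/(4Z)$. Draw $Z$ independent samples. A given event contains at least $L$ of them with probability at most $4^{-L}$. There are at most $2^{|N|}+(4B+1)^{|N|}\le2^L$ events, so a union bound finishes the proof. □

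## B PROOFS FOR SECTION 3.3: THE ALGORITHM

### B.1 From boxes to weights

Let $\phi$ be a polymatroid on $[R]^{2w}$, and let $S_1,\dots,S_{2w}\subseteq[R]$ have size at most $D-1$. For $I\subseteq[2w]$ and $z\in[R]^I$, let $F_I(z)$ be the set of cells that equal $z$ on $I$ and lie in $S_j$ for $j\notin I$. Put
$$\omega_I(z)=\phi\Big(F_I(z)\ \Big|\ \bigcup_{I'\subsetneq I}F_{I'}(z_{I'})\Big).$$

**Lemma 5.** *Suppose $\phi\le\zeta$ on every product of sets of size at most $D$. Then $\omega_I\le\zeta$, and every set $P$ of cells, with projections $P_I$, satisfies*
$$\phi(P)\le\sum_I\sum_{z\in P_I}\omega_I(z).$$
*If each $S_j$ consists of $D-1$ independent uniform samples and $z$ is independent and uniform, then $\mathbb E\,\omega_I(z)\le\zeta D^{-|I|}$.*

*Proof.* The first claim holds because $F_I(z)$ is such a product. For the second, add the sets $F_I(z)$, $z\in P_I$, in order of increasing $|I|$. Each has gain at most $\omega_I(z)$, and their union contains $P$.

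For the third, regard $z_j$ as the $D$-th sample of coordinate $j\in I$. For $\sigma\in[D]^I$, let $U_\sigma$ be $F_I$ evaluated at the samples indexed by $\sigma$. Then $\omega_I(z)$ is the gain of $U_{(D,\dots,D)}$ after all the other $U_\sigma$. By symmetry, the $D^{|I|}$ gains of this kind have equal expectations. By submodularity, their sum is at most $\phi(\bigcup_\sigma U_\sigma)\le\zeta$. □

### B.2 Proof of Proposition 1

We use the approximate-greedy bound (Goundan & Schulz, 2007). Under a cardinality constraint, if each step gains at least a fraction $q$ of the best available gain, the result is worth at least $1-e^{-q}$ of the optimum. The bound also applies when the items are sets and $f$ is evaluated on their union.

**Step 1: two greedy runs.** Choose $G$ classes greedily by predicted gain. Since $\eta\le2$, their value is at least $1-e^{-1/2}>0.39$ times that of the best union of $G$ classes.

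Separately, choose $m/G$ clusters. In each round, build a candidate in every gadget by $\lambda$ greedy steps over its boxes, on top of the current set. Add the candidate of largest predicted gain. Its true gain is at least $0.195$ times that of any cluster. The result is therefore worth at least $1-e^{-0.195}>1/6$ times the best union of $m/G$ clusters.

Let $v$ be 12 times the larger predicted value of these two results. Every feasible set of the first two kinds has true value at most $v$. If $v=0$, then $f$ vanishes, so assume $v>0$. Put $v'=v(1+G(\eta-1))$.

Take the cluster round with the smallest predicted gain. Let $A_0$ be the set before that round, and let $X_i$ be its candidate in gadget $i$. Then $\tilde f(X_i\mid A_0)\le vG/(12m)$ for all $i$. For any box $U$ of gadget $i$, the gain $f(U\mid A_0\cup X_i)$ is at most twice each of the $\lambda$ predicted gains that built $X_i$. Hence, for every $A\supseteq A_0$,
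$$f(X_i\mid A)\le\frac{vG}m,\qquad f(U\mid A\cup X_i)\le\zeta:=\frac{vG}{m\lambda}=\frac vm\Big(\frac D{4k}\Big)^w. \tag{4}$$

**Step 2: conditioning.** Start with $A=A_0$. While adding some class to $A$ lowers $\sum_i\tilde f(X_i\mid A)$ by more than $v$, add it. This sum is nonnegative and initially at most $Gv$. So fewer than $G$ classes are added, and $f(A)\le2v$. For the final $A$, compute
$$M_{i\ell}=\eta\tilde f(X_i\mid A)-\tilde f(X_i\mid A\cup C_\ell).$$
By Definition 1, $M_{i\ell}\ge f(X_i\mid A)-f(X_i\mid A\cup C_\ell)\ge0$. By (4) and the stopping rule,
$$M_{i\ell}\le2vG/m,\qquad \sum_iM_{i\ell}\le v+(\eta-1)Gv=v'\quad\text{for every }\ell .$$
Apply (1) to $f(\cdot\mid A)$. Every piece $P$ of color $\ell$ in gadget $i$ lies in $C_\ell$, so
$$f(P\mid A)\le f(P\mid A\cup X_i)+M_{i\ell}. \tag{5}$$

**Step 3: weights.** Fix a gadget $i$ and identify each cell with its elements in that gadget. By (4), Lemma 5 applies to $\phi=f(\cdot\mid A\cup X_i)$. Let $\tilde\omega_I$ be $\eta$ times the predicted gain corresponding to $\omega_I$. Then $\omega_I\le\tilde\omega_I\le2\omega_I$.

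The cells of a piece form a product of $w$ copies of the edge set of $H$. Their projection to $I$ has a size $n_I$ that is the same for all pieces. Each position contributes to $n_I$ a factor $1$, $k$ or $kD$, according as $I$ contains zero, one or both of its coordinates. Every fiber of the projection has size $B/n_I$. Give cell $z$ the weight
$$\pi_i(z)=\frac1B\sum_In_I\,\tilde\omega_I(z_I).$$
By Lemma 5, the total weight of the cells of any piece $P$ in gadget $i$ is at least $f(P\mid A\cup X_i)$. Also $\pi_i\le2\cdot4^w\zeta\le2v/m$.

Try all choices of $S_1,\dots,S_{2w}$, and keep the one that minimizes the average of $\pi_i$ over all cells. By Lemma 5, this average is at most
$$\frac{2\zeta}B\sum_In_ID^{-|I|}=\frac{2\zeta}B\Big(1+\frac{3k}D\Big)^w\le\frac{2v}{mB}.$$

Give an element of gadget $i$, color $\ell$ and cell $z$ the weight $\omega=\pi_i(z)+M_{i\ell}/B$, which is at most $4v/m$. By (5) and subadditivity, every transversal satisfies
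$$f(O)\le2v+\omega(O).$$
By Lemma 3(i), a uniform color sends a given edge to any cell with at most twice the uniform probability. Hence $\bar\omega\le4v+v'\le5v'$.

**Step 4: the short list.** The rounded weights $\lceil\omega\,mB/v\rceil$ lie in $\{0,\dots,4B\}$. Query the fewer than $L$ members of $\mathcal O$ that are exceptional for these weights in Lemma 4(ii). A transversal has $mB$ elements, so every other member has $\omega(O)\le\bar\omega+2v$, and thus $f(O)\le9v'$.

Output the set of largest predicted value among the queried transversals and the two greedy results. If $\mathrm{OPT}\le9v'$, its value is at least $v/12\ge\mathrm{OPT}/(108(1+G(\eta-1)))$. Otherwise an optimal transversal was queried, and the ratio is at least $1/\eta\ge1/2$.

Enumerating the boxes of a gadget, or the tuples $(S_j)$, involves at most $R^{2wD}\le\Delta^{10D^2}$ choices. All other loops contribute a factor of at most $\Delta^{100D}$. The total is below $\Delta^{11D^2}$ queries. □

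## C PROOFS FOR SECTION 3.4: THE HIDDEN OPTIMUM

This appendix proves Proposition 2.

**Step 1: one gadget.** Regard the elements of gadget $i$ as the edges of a multigraph on the rows and columns. Let $r_i(E)$ be the rank (2) of the part of $E$ in this multigraph. Each color embeds $\Gamma$, so $r_i(E\cap C_\ell)=r(E_{i\ell})$. Let $\nu_i(E)$ be the number of colors of $E$ in gadget $i$. Define
$$\sigma_i(E)=\sum_\ell r(E_{i\ell}),\qquad h_i=\min\{\sigma_i,\ r_i+B\},\qquad \kappa_i=B\min\{1,\ \nu_i/G^2\}.$$
The difference $\sigma_i-r_i$ is monotone, by submodularity of $r_i$. The minimum of two submodular functions with a monotone difference is submodular (Lovász, 1983). Hence $h_i$ is a polymatroid, and so is $\kappa_i$.

Suppose $\nu_i(E)\le2G^2$. Take a vertex set attaining $r_i(E)$, and use its intersection with the image of each color $\ell$ to bound $r(E_{i\ell})$. By Lemma 3(ii), repeated vertices cost at most $d\cdot14^w(2G^2)^2\le B$ in total. Therefore
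$$h_i(E)=\sigma_i(E)\qquad\text{whenever }\nu_i(E)\le2G^2. \tag{6}$$

**Step 2: the functions.** For $J\subseteq\mathcal L$ put
$$\Phi(E,J)=\sum_ih_i(E\cup C_J)-m\,r(\Gamma)\,|J|+\frac{mB}{G^2}|J|,$$
where $r(\Gamma)$ is the rank of the set of all edges of $\Gamma$. This function is monotone in $E$ and jointly submodular in $(E,J)$. By (6),
$$\Phi(E,J)\ge mB|J|/G^2\quad\text{for }|J|\le2G^2,\quad\text{with equality if }E\subseteq C_J. \tag{7}$$

For $O\in\mathcal O$ with colors $\ell_i$ and keys $x^i$, put
$$\psi_i(E)=\min\{B,\ b_{x^i}(E_{i\ell_i})+\kappa_i(E)\},\qquad\Psi(E,J)=\sum_{i:\ \ell_i\notin J}\psi_i(E).$$
Each $\psi_i$ is a polymatroid, so $\Psi$ is also monotone in $E$ and jointly submodular. With $J$ ranging over sets of size at most $2G^2$, define
$$f_0(E)=\min\Big\{mB,\ \min_J\Phi(E,J)\Big\},\qquad \bar f=f_0+\sum_i\kappa_i,$$
$$f_O(E)=\min\Big\{mB,\ \min_J\,(\Phi+\Psi)(E,J)\Big\}.$$

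Both $f_0$ and $f_O$ are monotone and vanish on $\emptyset$. To check submodularity, take two sets. If either has value $mB$, the inequality follows from monotonicity. Otherwise, by (7), both minimizers $J$ have size below $G^2$. Their union and intersection are then admissible, and joint submodularity gives the inequality.

**Step 3: values.** We bound $\bar f$ on each kind of feasible set.

- On a union $C_J$ of $G$ classes, (7) gives $f_0\le mB/G$. Also $\sum_i\kappa_i\le mB/G$.
- A cluster meets at most $\lambda\Delta$ rows and $\lambda\Delta$ columns, so $r_i\le2\lambda\Delta d=2B$. Taking $J=\emptyset$ gives $\bar f\le4B$ on a cluster, and hence $\bar f\le4mB/G$ on a union of $m/G$ clusters.
- On a piece, $h_i\le B/G$ and $\kappa_i=B/G^2$. So $\bar f\le2mB/G$ on a transversal.

This proves (i). For (ii), Lemma 2(i) gives $\psi_i(O)=B$. The colors $\ell_i$ are distinct and $m\ge G^2$, so
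$$(\Phi+\Psi)(O,J)\ge mB|J|/G^2+B(m-|J|)\ge mB.$$

**Step 4: domination.** Suppose neither $E$ nor $T$ reveals $O$, and put $S=E\cup T$. If $f_O(T)=mB$, then $f_O(E\mid T)=0$. If $f_0(S)=mB$, then $f_O(E\mid T)\le f_0(E\mid T)$, because $f_0\le f_O\le mB$.

Otherwise let $J$ attain $f_0(S)$ and let $J'$ attain $f_O(T)$. Both have size below $G^2$. Use $J\cup J'$ to bound $f_O(S)$, and use $J\cap J'$ to bound $f_0(T)$. Since
$$\Phi(S,J\cup J')+\Phi(T,J\cap J')\le\Phi(S,J)+\Phi(T,J'),$$
we obtain
$$f_O(E\mid T)\le f_0(E\mid T)+\Psi(S,J\cup J')-\Psi(T,J')\le f_0(E\mid T)+\sum_{i:\ \ell_i\notin J}\psi_i(E\mid T). \tag{8}$$

For $\ell_i\notin J$ we claim that
$$\psi_i(E\mid T)\le\kappa_i(E\mid T)+5\,h_i(E\mid T\cup C_J). \tag{9}$$
If $\kappa_i(S)=B$, the first term suffices, because $\kappa_i\le\psi_i\le B$. Otherwise $S\cup C_J$ has fewer than $2G^2$ colors in gadget $i$. Then (6) gives $h_i(E\mid T\cup C_J)\ge r(E_{i\ell_i}\mid T_{i\ell_i})$, and Lemma 2(iii) yields (9).

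Finally,
$$\sum_ih_i(E\mid T\cup C_J)=\Phi(S,J)-\Phi(T,J)\le f_0(E\mid T).$$
Combining this with (8) and (9) gives $f_O(E\mid T)\le6f_0(E\mid T)+\sum_i\kappa_i(E\mid T)\le6\bar f(E\mid T)$. □

## D PROOFS FOR SECTION 3.5: ALL ERROR LEVELS

This appendix proves Theorem 2. Its notation is independent of the construction above. Let $\mathcal A$ be the given algorithm.

**Step 1: normalization.** Discard the elements that lie in no feasible set. When simulating $\mathcal A$, give them zero gain. Query all singletons. If every answer is zero, any output is optimal. Otherwise divide $f$ and all answers by the largest singleton answer, so that $1\le\mathrm{OPT}\le f(N)\le n\eta$. Put
$$\xi=\frac{\alpha\varepsilon}{8n\eta},\qquad\tau=\frac{\xi}{2n\eta},\qquad M=\big\lceil n(4n\eta/\tau)^2\big\rceil .$$

A *block query* $(E,T)$ adds the elements of $E\setminus T$ to $T$ in a fixed order, sums the oracle's answers, and rounds down to a multiple of $\xi/2$. It costs $O(n)$ queries. Its answer $z$ lies in a fixed finite subset of $[0,n\eta]$ and satisfies
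$$z\le f(E\mid T)\le\eta(z+\xi/2). \tag{10}$$

**Step 2: reduction to a prior.** There are finitely many deterministic strategies with at most $M(Q+2)^2$ block queries. Give a strategy the payoff
$$f(\text{output})-\frac{\alpha\varepsilon}{4\eta}\mathrm{OPT}.$$
It suffices to show that every finitely supported prior on normalized instances admits a strategy with nonnegative expected payoff. Indeed, the minimax theorem then gives, for every finite set of instances, a mixed strategy with nonnegative payoff on each. The mixed strategies form a compact simplex, and each instance imposes a closed condition. So one mixed strategy works for all instances.

**Step 3: the strategy.** Fix a prior, and let $O$ be an optimal set of the random instance. In round $s=1,\dots,M$, let $\bar f$ be the posterior mean of $f$, and put $h(E)=\bar f(E)+\xi|E|$. This is a known polymatroid.

Simulate $\mathcal A$ with surrogate $h$, and let $S_s$ be its output. Let $\mathcal T$ consist of its queries together with $\emptyset$ and $S_s$. Ask the block queries $(E,T)$ for all $E,T\in\mathcal T$.

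The entropy of $O$ is at most $n$ nats. By the chain rule, there is a round $s$ whose answers have mutual information at most $n/M$ with $O$, given the earlier answers. This round is determined by the prior. The strategy outputs $S_s$.

**Step 4: its value.** Condition on the answers before round $s$. Call a value $o$ of $O$ *quiet* if conditioning further on $O=o$ moves the distribution of the round's answers by at most $\tau$ in total variation. By Pinsker's and Markov's inequalities, the overall probability that $O$ is not quiet is at most
$$\sqrt{n/M}\big/\tau\le1/(4n\eta).$$

Let $f_o$ be the posterior mean of $f$ given also $O=o$. It is a polymatroid. For quiet $o$, conditioning raises the mean of each answer by at most $n\eta\tau=\xi/2$. By (10), for $E,T\in\mathcal T$ with $E\not\subseteq T$,
$$f_o(E\mid T)\le\eta\big(\bar f(E\mid T)+\xi\big)\le\eta\,h(E\mid T).$$
For $E\subseteq T$, both $f_o(E\mid T)$ and $h(E\mid T)$ vanish.

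By Lemma 1, the objective $h+(\varepsilon/\eta)f_o$ has a surrogate of error $\eta_0$ that equals $h$ on $\mathcal T$. Since $\mathcal A$ is deterministic, it outputs $S_s$ on that surrogate. Its guarantee, applied against the feasible set $o$, gives
$$\frac{\alpha\varepsilon}\eta f_o(o)\le(1+\varepsilon)h(S_s)\le2\bar f(S_s)+2n\xi .$$
Thus $f_o(o)\le\frac{2\eta}{\alpha\varepsilon}\bar f(S_s)+\frac14$ for quiet $o$. For every $o$ we have $f_o(o)\le n\eta$. Averaging over $O$ and the earlier answers gives
$$\mathbb E\,\mathrm{OPT}\le\frac{2\eta}{\alpha\varepsilon}\,\mathbb Ef(S_s)+\frac12 .$$
Since $\mathrm{OPT}\ge1$, it follows that $\mathbb Ef(S_s)\ge\frac{\alpha\varepsilon}{4\eta}\,\mathbb E\,\mathrm{OPT}$, as Step 2 requires. □
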